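\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{*}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\psihat}{\widehat\psi}
\newcommand{\Nhat}{\widehat N}
\newcommand{\T}{\mathcal{T}}

\title{Model-free inference for adjusted treatment contrasts in stratified cluster surveys:
a threshold at sampling fraction one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Running title:} Adjusted contrasts without nuisance-rate conditions

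\begin{abstract}
\noindent Inference for a flexibly adjusted contrast from a survey usually rests on a model for the population and on
outcome and propensity fits that converge faster than the fourth root of the sample size. We determine what can be
achieved with neither assumption when a fixed fraction $f$ of the $M$ clusters in a frame is sampled. The population
is fixed and its bounded outcomes are arbitrary. The target is the value that standardization, nearest-neighbour
matching or kernel regression would return in a census. Clusters of bounded size are drawn by simple random sampling
without replacement from a fixed number of strata.
Under an overlap condition, there is a threshold at one half. For $f>1/2$, an explicit estimator with no tuning
parameter is root-$M$ consistent and asymptotically normal, and its design variance can be estimated consistently,
even when neither nuisance function is consistently estimable. For $f<1/2$ this is impossible: the minimax error is
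$M^{-f/(2-2f)}$ up to logarithmic factors.
Below the threshold, the quarter-rate condition itself has a finite-population correction. With $M^{\kappa}$ covariate
cells, root-$M$ inference is possible when $\kappa<(1-f)/(2-3f)$, and this exponent cannot be raised. The corresponding
nuisance error is $M^{-(1-2f)/(4-6f)}$, which tends to $M^{-1/4}$ as $f\to0$ and equals $M^{-1/5}$ at $f=1/4$.
The same rates hold for the finite-population average treatment effect under unknown within-cell randomization.
With strata of bounded size, no estimator is uniformly consistent at any fraction below one.
\end{abstract}

\noindent\textit{Keywords:} Design-based inference; Finite population; Matching; Minimax rate; Product-rate condition;
Sampling fraction; Standardization.

\section{Introduction}\label{sec:intro}

\paragraph{Survey setting and inferential target.}
Surveys of health facilities and other establishments can cover a large share of their frame. Motivated by this,
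\citet{KarimA} studies cross-fitted augmented inverse-probability-weighted (AIPW) estimation when the fraction of
sampled primary sampling units (PSUs) does not vanish. That paper proves a normal limit about
$\Psi_N$, the census average of the AIPW score at the true nuisance functions. The proof needs a model that generates
the clusters, and nuisance errors that are $o_p(m^{-1/4})$ in the number $m$ of sampled PSUs.

Two features of that work prompt our question. First, the sampling fraction changes the variance but leaves the rate
condition as it is for independent data \citep{Chernozhukov2018}. A survey of nine tenths of the frame is asked to
meet the same condition as a survey of one thousandth. Second, $\Psi_N$ involves the regressions of the generating
model, so even a complete enumeration may leave it unknown \citep[Section~2]{KarimB}. The resampling study in
\citet{KarimA} therefore checks coverage against a different quantity, obtained by running the adjustment on the whole
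frame, and reports the result as descriptive.

We take a whole-frame value as the target. It is a finite-population parameter in the classical sense, and it has a
meaning without any model. We ask how large the sampling fraction must be for the sampling design alone to support
inference about it.

\paragraph{Related work.}
Design-based theory for arbitrary learners is available for totals and means when auxiliary variables are known for
the whole frame \citep{SandeZhang2021,An2026}. There the only probabilities to be inverted are the known inclusion
probabilities. \citet{ChibaMorikawa2026} study efficiency under a joint model--design law. When a treatment or
response propensity has to be learned, the survey results of \citet{KarimA,KarimB} and \citet{DagdougHaziza2026} use a
model and conditions on the nuisance errors. For $n$ independent observations some such condition is unavoidable.
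With $J\lesssim n\log n$ covariate cells, \citet{Zeng2024} bound the minimax error for the average treatment effect
below by a multiple of $n^{-1/2}+J/(n\log n)$. Root-$n$ estimation thus stops near $J=n^{1/2}$, where the error
$(J/n)^{1/2}$ of the cell means reaches $n^{-1/4}$.

The closest mathematical precedents concern unseen classes. Alternating weights for estimating a number of classes go
back to \citet{Goodman1949} and \citet{GoodToulmin1956}, and \citet{OSW2016} analyse smoothed versions.
\citet{PSW2017} find a transition at one half for the recovery of a distribution from erased data. \citet{PW2021} show
that the number of colours in an urn of $M$ balls, each observed independently with probability $f$, can be estimated
with normalized error $M^{-\min\{f/(1-f),1\}/2}$ and no better, up to logarithms. Our threshold and our worst-case
exponent are the same as theirs, and our lower bound uses an analytic function of the kind they introduced. Their
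target is a sum over independently observed classes and their results are risk bounds. An adjusted contrast has
overlapping neighbourhoods, linked further by clusters and by fixed stratum sample sizes, and a survey analysis needs
a limit law and a standard error.

\paragraph{Contribution and scope.}
The starting point is an exact representation. Standardization, matching and kernel regression all impute the outcome
of the first available unit on a randomly ordered list. Each is therefore a linear combination of indicators that a
set of PSUs is entirely absent. Such an indicator has an unbiased estimator under independent selection, and its
variance decays geometrically in the size of the set exactly when $f>1/2$.

Three results follow. Above one half, Theorem~\ref{thm:above} gives root-$M$ estimation, a normal limit and a
consistent variance estimator for every fixed population with overlap. At or below one half, Theorem~\ref{thm:below}
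gives explicit smoothed weights and an error bound in terms of a complexity $d$, which for standardization is the
number of cells. Theorem~\ref{thm:lower} shows that the bound is optimal. Together they replace the quarter rate by an
exponent that depends on the sampling fraction (Corollary~\ref{cor:quarter}). We know of no earlier result of this
kind for adjusted contrasts. We treat a fixed number of strata and observe all units of a sampled PSU.
Proposition~\ref{prop:small} shows that neither restriction can simply be removed.

\paragraph{Practical implications.}
Above one half the method is easy to describe. With individual units sampled at a common fraction $f$, give the
$j$th nearest sampled match the weight $f^{-1}(1-1/f)^{j-1}$. At $f=2/3$ the weights are $3/2,-3/4,3/8,\dots$.
They correct for the chance that the census match was not sampled.

Section~\ref{sec:setup} defines the target and the estimator, Section~\ref{sec:main} states the results, and
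Section~\ref{sec:disc} discusses their limits. All proofs are in Section~\ref{supp}.

\section{Framework, target, and estimator}\label{sec:setup}

\paragraph{Population and sample selection.}
The frame $U$ consists of $M$ PSUs, divided into strata $U_1,\dots,U_H$ of sizes $M_h$. PSU $k$ has $n_k$ units. Unit
$i$ lies in PSU $k(i)$ and has a fixed record $O_i=(C_i,A_i,Y_i)$, with covariates $C_i$, arm $A_i\in\{0,1\}$ and
outcome $Y_i\in[0,1]$. For $D\subseteq U$ write $N(D)=\sum_{k\in D}n_k$, and put $N=N(U)$.

Independently in each stratum, $m_h$ PSUs are drawn by simple random sampling without replacement (SRS-WOR), and all
their records are observed. The sample is $S$, its indicators are $I_k$, and $\pi_k=f_h=m_h/M_h$ for $k\in U_h$. Let
$\Nhat=\sum_{k\in S}n_k/\pi_k$, which is never less than $M$.

\paragraph{Standing conditions.}
Limits are taken along a sequence of fixed populations with $M\to\infty$. The constants $H$, $n_{\max}$, $c_0>0$ and
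$f\in(0,1)$ do not change along the sequence, and
\[
\text{(i) } 1\le n_k\le n_{\max},\qquad \text{(ii) } M_h\ge c_0M,\qquad \text{(iii) } f\le f_h\le 1-c_0 .
\]
We write $\ell=\log M$ and
\[
\gamma=\frac{f}{2(1-f)} .
\]
The relation $\lesssim$ holds for all large $M$, up to a factor depending only on the constants in the conditions.

\paragraph{Target.}
A \emph{donor rule} gives each unit $i$, for each arm $a$, a randomly ordered list of some or all of the arm-$a$
units. We require that, for any set $D$ of PSUs containing $k(i)$, the law of the list restricted to $D$ can be
computed from the records in $D$. Expectation over the lists is written $\Es$. It is a computational device, and
neither the target nor the estimator involves residual list randomness.

Let $Q_D(a,i)$ be the $\Es$-mean of the outcome of the first listed unit that lies in $D$, counted as zero if there is
none. The \emph{census contrast} is
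\[
\Psi_U=\frac{\theta(U)}{N},\qquad \theta(D)=\sum_{i:\,k(i)\in D}\{Q_D(1,i)-Q_D(0,i)\}.
\]
Three familiar adjustments have this form.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Standardization.} List the arm-$a$ units of $i$'s covariate cell in uniformly random order. If cell $c$ has
$N_c$ units, of which $N_{ac}$ are in arm $a$ with mean outcome $\bar Y_{ac}$, then
$\Psi_U=\sum_c(N_c/N)(\bar Y_{1c}-\bar Y_{0c})$.
\item \emph{Matching.} List the arm-$a$ units by distance from $C_i$, within a caliper if desired, breaking ties at
random. Then $\Psi_U$ is the single-match estimator of \citet{AbadieImbens2006} computed on the census.
\item \emph{Kernel regression.} Given weights $W(C_i,C_j)\ge0$, list the arm-$a$ units of positive weight in increasing
order of $E_j/W(C_i,C_j)$, with $E_j$ independent standard exponentials. Then $Q_D(a,i)$ is the Nadaraya--Watson fit
on $D$.
\end{itemize}
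For standardization, \emph{$\delta$-positivity} means $N_{ac}\ge\delta N_c$ for all $a$ and $c$. Let
$\eta_N=(Q_N,g_N)$ consist of the census means $Q_N(a,c)=\bar Y_{ac}$ and propensities $g_N(c)=N_{1c}/N_c$. With the
AIPW score
\[
\varphi(O;\eta)=Q(1,C)-Q(0,C)+\Big\{\frac{A}{g(C)}-\frac{1-A}{1-g(C)}\Big\}\{Y-Q(A,C)\},
\]
we have $\Psi_U=N^{-1}\sum_i\varphi(O_i;\eta_N)$. So $\Psi_U$ is the target $\Psi_N$ of \citet{KarimA} with the census
distribution in the role of the generating law.

\paragraph{Exact expansion.}
Fix $i$, $a$ and a realization of the list. Read down the list until it ends or reaches a unit of $k(i)$. Let
$k_1,\dots,k_R$ be the other PSUs met on the way, in order of first appearance, and let $y_r$ be the outcome of the
first unit met in $k_r$. For $r>R$, let $y_r$ be the outcome of the unit of $k(i)$ at which the reading stopped, or
zero if the list ended. Put
\[
\Delta_r=y_{r+1}-y_r,\qquad B_r=\{k_1,\dots,k_{\min(r,R)}\},\qquad \bar B_r=B_r\cup\{k(i)\}.
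\]
The dependence on $(i,a)$ is left implicit. Note that $|\Delta_r|\le1$, and that $|B_r|=r$ whenever $\Delta_r\ne0$.
A telescoping sum gives, for every $D\subseteq U$,
\begin{equation}\label{eq:expansion}
\theta(D)=\sum_{i,a}(2a-1)\,\ind\{k(i)\in D\}\;\Es\Big[y_1+\sum_{r\ge1}\Delta_r\,\ind\{B_r\cap D=\emptyset\}\Big].
\end{equation}

\paragraph{Estimator.}
The estimator replaces the last indicator in \eqref{eq:expansion} by a weight $\omega$, with $\omega(\emptyset)=1$.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.},itemsep=2pt]
\item \textbf{List.} For each sampled unit and each arm, compute $\widetilde y_1$, $\widetilde\Delta_j$ and
$\widetilde B_j$ as above from the list restricted to $S$.
\item \textbf{Weight.} If $f>1/2$, use
\begin{equation}\label{eq:exactw}
\omega(D)=\prod_{k\in D}(1-1/\pi_k).
\end{equation}
If $f\le1/2$, take $d$ from Condition~\ref{cond:d} below. Put $\tau=1-1/\ell$, $\lambda=1-f/\ell$ and
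$\beta=2\gamma\log d$, and use
\begin{equation}\label{eq:smoothw}
\omega(D)=\E\,\alpha_{X(D)},\qquad
\alpha_j=\frac{\tau^j}{1-e^{-\beta}}\int_0^\beta e^{-x}L_j\Big(\frac{\lambda x}{f\tau}\Big)\,dx .
\end{equation}
Here $L_j(x)=\sum_{s=0}^j\binom js(-x)^s/s!$ is the Laguerre polynomial, and $X(D)$ is a sum of independent
Bernoulli$(f/\pi_k)$ variables over $k\in D$. When all $f_h=f$, this is $\omega(D)=\alpha_{|D|}$.
\item \textbf{Impute.} Set $\widetilde Q(a,i)=\Es[\widetilde y_1+\sum_j\widetilde\Delta_j\,\omega(\widetilde B_j)]$.
\item \textbf{Estimate.} Set $\psihat=\widehat\theta/\Nhat$, where
$\widehat\theta=\sum_{i:\,k(i)\in S}\{\widetilde Q(1,i)-\widetilde Q(0,i)\}/\pi_{k(i)}$.
\end{enumerate}
Grouping the indices $r$ by the value of $B_r\cap S$ and telescoping again shows that
\begin{equation}\label{eq:thetahat}
\widehat\theta=\sum_{i,a}(2a-1)\,\frac{I_{k(i)}}{\pi_{k(i)}}\;\Es\Big[y_1+\sum_{r\ge1}\Delta_r\,\omega(B_r\cap S)\Big].
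\end{equation}

\paragraph{Variance and its estimator.}
Let $\vartheta_t(D)=\theta(D)-tN(D)$ and $\vartheta=\vartheta_{\Psi_U}$. The effects of deleting PSUs from the census
are
\[
z_k=\vartheta(U)-\vartheta(U\setminus\{k\}),\qquad
c_B=\sum_{D\subseteq B}(-1)^{|B\setminus D|}\vartheta(U\setminus D),
\]
so that $c_\emptyset=0$ and $c_{\{k\}}=-z_k$. Let $\rho_h=(1-f_h)/f_h$, let
$\rho_B=\prod_{k\in B}(1-\pi_k)/\pi_k$, and let $\bar z_h$ be the mean of $z_k$ over $U_h$. Above one half, the
relevant variance is
\begin{equation}\label{eq:sigma}
\sigma^2=\sum_h\rho_h\sum_{k\in U_h}(z_k-\bar z_h)^2+\sum_{|B|\ge2}c_B^2\rho_B .
\end{equation}
The first sum is a linearization variance with its finite-population correction. The second comes from interactions
between PSUs. To estimate both, define for a set function $F$
\[
\T F(D)=\sum_{D'\subseteq D}F(D')\prod_{k\in D'}\frac1{\pi_k}\prod_{k\in D\setminus D'}\Big(1-\frac1{\pi_k}\Big),
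\]
and let $\widehat v=\widehat v(\psihat)$, where
\begin{equation}\label{eq:vhat}
\widehat v(t)=\{\T\vartheta_t(S)\}^2-\T(\vartheta_t^2)(S)
-\sum_h\frac{\rho_h}{M_h}\Big[\sum_{k\in S\cap U_h}\{\T\vartheta_t(S\setminus\{k\})-\T\vartheta_t(S)\}\Big]^2 .
\end{equation}
Only sampled records enter \eqref{eq:vhat}. The operator $\T$ maps the function
$D\mapsto\ind\{B\cap D=\emptyset\}$ to $\prod_{k\in B\cap D}(1-1/\pi_k)$. Hence \eqref{eq:vhat} reduces to sums over
pairs of sampled lists, and subsets need not be enumerated.

\paragraph{Regularity conditions.}
The first condition limits how often one PSU is called on as a donor. Define
\[
\Lambda_k(r)=\sum_{i,a}\Es\ind\{k\in\bar B_r\},\qquad \Lambda_{kl}(r)=\sum_{i,a}\Es\ind\{k,l\in\bar B_r\}.
\]

\begin{assumption}[Overlap]\label{cond:overlap}
There are numbers $K_k\ge1$ with $\Lambda_k(r)\le K_kr^2$ for all $r\ge1$ and $\sum_kK_k^3\le KM$, where $K$ is a
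constant.
\end{assumption}

For the three rules above, this condition does not involve the outcomes. The second condition is used only at or
below one half.

\begin{assumption}[Complexity]\label{cond:d}
The number $d\in[M^{1/2},M]$ satisfies, for all $r\ge1$,
\[
\sum_{i,a}|\Es\Delta_r|\le Kdr,\qquad \sum_{k\ne l}\Lambda_{kl}(r)^2\le Kdr^5 .
\]
\end{assumption}

Lemma~\ref{lem:examples} verifies the following facts. Condition~\ref{cond:overlap} implies Condition~\ref{cond:d} with
$d=M$. For standardization with $J$ cells, $\delta$-positivity implies both conditions whenever $d\ge J$. For matching
on continuous covariates of any fixed dimension, Condition~\ref{cond:overlap} holds with high probability if arms are
assigned independently with propensities bounded away from zero and one.

\section{Main results}\label{sec:main}

The first theorem covers fractions above one half. Its only randomness is the selection of the sample.

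\begin{theorem}[Inference without nuisance rates]\label{thm:above}
Let $f>1/2$, assume Condition~\ref{cond:overlap}, and use the weights \eqref{eq:exactw}.

\noindent\emph{Risk.} $\E(\psihat-\Psi_U)^2\lesssim M^{-1}$.

\noindent\emph{Point CLT.} If $\liminf\sigma^2/M>0$, then
$N(\psihat-\Psi_U)/\sigma\xrightarrow{d}\mathcal N(0,1)$.

\noindent\emph{Variance estimation.} Under the same nondegeneracy condition, $\widehat v/\sigma^2\xrightarrow{p}1$.
The Wald interval with standard error $\widehat v^{1/2}/\Nhat$ therefore has asymptotically exact design coverage for
$\Psi_U$.
\end{theorem}

\noindent\textit{Proof.} See Section~\ref{S:above}.

\smallskip
\noindent\emph{What this means for an analyst.} The theorem allows cells of two or three units, whose means and
propensities cannot be estimated consistently. A linearization variance is then not enough. As an example, take one
stratum sampled at fraction $f$, PSUs of one unit, and $J$ cells, each with two treated units of outcome $1$ and one
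control of outcome $0$. Then $\Psi_U=1$, while standardization applied to the sample, $\theta(S)/N(S)$, converges to
$1-(1-f)^2/3$. All $z_k$ vanish, and $\sigma^2=J(1-f)^2/f^3$ comes entirely from the second sum in \eqref{eq:sigma}.

\begin{theorem}[Fractions up to one half]\label{thm:below}
Let $f\le1/2$, assume Conditions~\ref{cond:overlap} and~\ref{cond:d}, and use the weights \eqref{eq:smoothw}.

\noindent\emph{Linear expansion.}
\[
\Nhat(\psihat-\Psi_U)=\sum_{k\in U}\Big(\frac{I_k}{\pi_k}-1\Big)z_k+\mathrm{Rem},\qquad
\{\E(\mathrm{Rem}^2)\}^{1/2}\lesssim d^{1-\gamma}\ell^{13}.
\]
\noindent\emph{Risk.} $\{\E(\psihat-\Psi_U)^2\}^{1/2}\lesssim M^{-1/2}+M^{-1}d^{1-\gamma}\ell^{13}$. Under
Condition~\ref{cond:overlap} alone, the choice $d=M$ gives the bound $M^{-\gamma}\ell^{13}$.
\end{theorem}

\noindent\textit{Proof.} See Section~\ref{S:below}.

\smallskip
The next theorem shows that these rates cannot be improved. In it, an estimator $\widetilde\psi$ is any function of
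the labelled sample, the design and the PSU sizes, possibly randomized. We say that a class of populations
\emph{forces error $e_M$} if, for all large $M$, every estimator has $\Pr(|\widetilde\psi-\Psi_U|\ge e_M)\ge1/4$ at
some population in the class.

\begin{theorem}[Lower bounds]\label{thm:lower}
Take standardization as the rule and let $M^{1/2}\le d\le M$. In (a) and (b), assume $f<1/2$ and
$\min_hf_h\le f+1/\ell$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=1pt]
\item If $K$ exceeds an absolute constant, the populations satisfying Conditions~\ref{cond:overlap} and~\ref{cond:d}
force error $M^{-1}d^{1-\gamma}\ell^{-12}$.
\item For every $\varepsilon>0$ there is $\delta>0$ such that the populations with at most $d$ cells and
$\delta$-positivity force error $M^{-1-\varepsilon}d^{1-\gamma}$.
\item For every $f$, the populations with one cell and $1/3$-positivity force error $cM^{-1/2}$ for some $c>0$.
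\end{enumerate}
In (a) and (b) the populations can be taken to have one unit per PSU and a binary outcome that is a function of
$(C,A)$.
\end{theorem}

\noindent\textit{Proof.} See Section~\ref{S:lower}.

\smallskip
With the cells placed far apart, caliper matching and compactly supported kernels coincide with standardization, so
the lower bounds apply to them too. The minimax error under Condition~\ref{cond:overlap} is thus of order $M^{-1/2}$
above one half and $M^{-\gamma}$, up to logarithms, at or below it.

Under independent sampling, the error that $J$ cells add is $J/n$ up to a logarithm \citep{Zeng2024}. Sampling a fixed
fraction of a finite population reduces it by the factor $J^{-\gamma}$. This moves the boundary for root-$M$ inference.

\begin{corollary}[Finite-population correction to the quarter rate]\label{cor:quarter}
Let $f\le1/2$ and $\kappa(f)=(1-f)/(2-3f)$. Consider standardization with $\delta$-positivity and at most $M^\kappa$
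cells, where $1/2\le\kappa\le1$. Put $t_k=\sum_{i\in k}\{\varphi(O_i;\eta_N)-\Psi_U\}$, with stratum means $\bar t_h$.

\noindent\emph{Below the boundary.} If $\kappa<\kappa(f)$, then for every $\delta>0$ the estimator with $d=M^\kappa$
satisfies
\[
\psihat-\Psi_U=\Nhat^{-1}\sum_{k\in S}t_k/\pi_k+o_p(M^{-1/2}).
\]
If also $\liminf M^{-1}\sum_h\sum_{k\in U_h}(t_k-\bar t_h)^2>0$, then
$(\psihat-\Psi_U)/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1)$, where
\[
\widehat{\mathrm{se}}^2=\Nhat^{-2}\sum_h(1-f_h)\,M_h^2\,\widehat s_h^{\,2}/m_h .
\]
Here $\widehat s_h^{\,2}$ is the sample variance in stratum $h$ of the $t_k$, evaluated at $\psihat$, the
survey-weighted cell means, and the survey-weighted cell propensities truncated to $[\delta,1-\delta]$.

\noindent\emph{Above the boundary.} If $\kappa>\kappa(f)$ and $\min_hf_h\le f+1/\ell$, then for all small enough
$\delta$ no estimator is uniformly root-$M$ consistent over these populations.
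\end{corollary}

\noindent\textit{Proof.} See Section~\ref{S:cors}.

\smallskip
Table~\ref{tab:rates} expresses the boundary through the nuisance error $(J/M)^{1/2}$ at $J=M^{\kappa(f)}$.

\begin{table}[ht]
\centering
\caption{Boundaries and rates by sampling fraction, ignoring logarithmic factors.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}lccccc@{}}
\toprule
sampling fraction $f$ & $\to0$ & $1/4$ & $1/3$ & $2/5$ & $>1/2$\\
\midrule
cells at the root-$M$ boundary & $M^{1/2}$ & $M^{3/5}$ & $M^{2/3}$ & $M^{3/4}$ & no limit\\
nuisance error at the boundary & $M^{-1/4}$ & $M^{-1/5}$ & $M^{-1/6}$ & $M^{-1/8}$ & no condition\\
minimax error, any number of cells & $M^{-o(1)}$ & $M^{-1/6}$ & $M^{-1/4}$ & $M^{-1/3}$ & $M^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Finite-population average treatment effect]\label{cor:causal}
Fix potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. Suppose that, independently across cells and of the sample, a uniformly
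random set of $N_{1c}$ units is treated in each cell $c$. The counts $N_{1c}$ are unknown and satisfy
$\delta$-positivity. Then the risk bounds of Theorems~\ref{thm:above} and~\ref{thm:below} for standardization, and the
lower bound of Theorem~\ref{thm:lower}(b), hold with $\Psi_U$ replaced by $N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$.
\end{corollary}

Finally, a large fraction does not help when the design prevents some small groups from ever being observed together.

\begin{proposition}[Small strata and fixed subsample sizes]\label{prop:small}
No estimator of the standardized contrast is uniformly consistent under $\delta$-positivity in either of these designs.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=1pt]
\item There are $H\to\infty$ strata, each with $M_0$ PSUs of three units, from which $m_0<M_0$ are sampled; here
$\delta=1/3$.
\item All $M\to\infty$ PSUs are selected, and $n_0$ of the $n_0+3$ units in each are subsampled; here
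$\delta=1/(n_0+3)$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} Section~\ref{S:cors} proves both statements.

\paragraph{Structure of the proofs.}
Above one half, the estimation error is a polynomial in the centred selection indicators, and the contribution of
each degree decays geometrically. A variance inequality for random permutations couples it to the same polynomial
under independent selection. Below one half, the Laguerre weights have bias $d^{-\gamma}$ and size $d^{1/2-\gamma}$.
Biases add over $d$ terms and fluctuations add in square, so each contributes $d^{1-\gamma}$. The lower bound builds
two distributions of cell size and outcome that sampling makes nearly identical, although their contrasts differ.

\section{Discussion}\label{sec:disc}

\paragraph{Main contribution.}
For an adjusted contrast, the sampling fraction determines which assumptions are needed, in addition to the size of
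the variance. Above one half, overlap and the design suffice for standard Wald inference about the census value.
Below one half some limit on complexity is necessary for root-$M$ inference. At every fixed positive fraction, that
limit is weaker by a power of $M$ than the one for independent data.

\paragraph{Implications for practice.}
The results bear on design as well as analysis. The worst case is governed by the stratum with the smallest fraction.
Fine stratification and fixed subsample sizes, which are harmless for estimating totals, can rule out model-free
estimation of an adjusted contrast. Proposition~\ref{prop:small} thus shows that the many-strata and two-stage settings
of \citet{KarimA} do require assumptions beyond positivity.

\paragraph{Limitations and future work.}
\emph{Target.} The census contrast retains any confounding or matching bias that a census analysis would have. The
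theorems cover donor rules, and do not cover the whole-frame output of an arbitrary learning algorithm.

\emph{Sharpness.} The powers of $\log M$ are not optimized, and we have not decided whether one is needed at $f=1/2$.
Theorem~\ref{thm:lower}(b) lets $\delta$ depend on $\varepsilon$. For one prescribed value of $\delta$, a better
exponent or a lower threshold remains possible.

\emph{Finite samples.} We report no simulation. The estimate can fall outside $[-1,1]$ and $\widehat v$ can be
negative. The weights \eqref{eq:smoothw} need an upper bound $d$ and were chosen for their rate, so their behaviour at
survey sample sizes is untested.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplementary material}
\section{Proofs}\label{supp}

We write $\|X\|_q=(\E|X|^q)^{1/q}$. We use repeatedly the standard SRS-WOR bound
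\begin{equation}\label{eq:ht}
\Big\|\sum_k(I_k/\pi_k-1)e_k\Big\|_2^2\lesssim\sum_ke_k^2\qquad\text{for fixed numbers }e_k .
\end{equation}

\subsection{Verification of the conditions}

\begin{lemma}\label{lem:examples}
\textup{(a)} Condition~\ref{cond:overlap} implies Condition~\ref{cond:d} with $d=M$.

\noindent\textup{(b)} For standardization with $J$ cells and $\delta$-positivity,
\[
\Lambda_k(r)\lesssim r,\qquad \sum_{i,a}|\Es\Delta_r|\lesssim Jr,\qquad
\sum_{k\ne l}\Lambda_{kl}(r)^2\lesssim Jr^4,\qquad \sum_k(z_k-t_k)^2\lesssim J,
\]
with constants depending only on $\delta$ and $n_{\max}$.

\noindent\textup{(c)} Consider Euclidean matching on distinct covariates in a fixed dimension. Let arms be assigned
independently with probabilities in $[\delta,1-\delta]$. Then $K_k=\sup_r\Lambda_k(r)/r^2$ has $\E K_k^3\lesssim1$, so
Condition~\ref{cond:overlap} holds with probability $1-O(1/K)$.
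\end{lemma}

\begin{proof}
(a) The first sum is at most $2N\le\sum_k\Lambda_k(1)\le KM$. For the second, $\Lambda_{kl}(r)\le\Lambda_k(r)$ and
$\sum_{l\ne k}\Lambda_{kl}(r)\le r\Lambda_k(r)$, which give the bound $r^5\sum_kK_k^2\le KMr^5$.

(b) If $k\in B_r$, some unit of $k$ occupies one of the first $rn_{\max}$ places on the list. For a recipient in cell
$c$, one given unit does so with probability at most $rn_{\max}/N_{ac}\lesssim r/N_c$. Two given units both do so with
probability $\lesssim r^2/N_c^2$. Sum over the $N_c$ recipients, treating separately the boundedly many in $k$ or $l$.
Cell $c$ then contributes $O(r)$ to $\Lambda_k(r)$ and $O(r^2/N_c)$ to $\Lambda_{kl}(r)$, and contributes nothing unless
the PSUs meet the cell. A PSU meets at most $n_{\max}$ cells, and at most $N_c^2$ pairs of PSUs meet cell $c$. The first
and third bounds follow.

For the second bound it suffices to show $|\Es\Delta_r|\lesssim r/N_c$. This is trivial if $N_{ac}<(r+1)n_{\max}$.
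Otherwise the list contains at least $r+1$ PSUs. Let $y_j^*$ be the first outcome from the $j$th PSU to appear, without
stopping at $k(i)$. Given the earlier PSUs, that unit is uniform on the listed units outside them. Hence
$|\Es y_j^*-\bar Y_{ac}|\le(j-1)n_{\max}/N_{ac}$. Moreover $\Delta_r=y_{r+1}^*-y_r^*$ unless $k(i)$ is among the first
$r$ PSUs, which has probability $\lesssim r/N_c$.

For the last bound, let PSU $k$ contain $\nu$ units of cell $c$, of which $x$ are in arm $a$ with outcome total $y$. If
$N_{ac}\ge2n_{\max}$, deleting $k$ reduces $N_c\bar Y_{ac}$ by
\[
\nu\bar Y_{ac}+\frac{N_c-\nu}{N_{ac}-x}\,(y-x\bar Y_{ac})
=\nu\bar Y_{ac}+\frac{N_c}{N_{ac}}\,(y-x\bar Y_{ac})+O(1/N_c).
\]
If $N_{ac}<2n_{\max}$, then $N_c$ is bounded and the reduction still has the form on the right. The explicit terms
there are the contribution of $(a,c)$ to the score total of $k$, up to the sign $2a-1$. So
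$\sum_k(z_k-t_k)^2\lesssim\sum_cN_c\cdot N_c^{-2}\le J$.

(c) We use the cone argument of \citet{Stone1977}. Fix a donor $j$ in arm $a$. Cover the space by finitely many cones
with apex $C_j$, within each of which all angles are less than $\pi/3$. Order the other units of a cone by distance
from $C_j$. Every unit preceding $i$ is strictly closer to $i$ than $j$ is. So if $j$ is in the first $rn_{\max}$ places
of $i$'s list, then $i$ comes no later than the $(rn_{\max})$th arm-$a$ unit of the cone. The number of such $i$ is
stochastically bounded by a sum of $rn_{\max}$ geometric variables of mean $1/\delta$. Thus
$\E\Lambda_k(r)^3\lesssim r^3$ and $\E K_k^3\lesssim\sum_rr^{-3}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}\label{S:above}

Put $\rho=(1-f)/f<1$, $u_k=1-I_k/\pi_k$ and $u_B=\prod_{k\in B}u_k$. Since $\pi_k>1/2$, we have $|u_k|\le1$.

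\paragraph{Step 1: the error as a polynomial.}
By M\"obius inversion, $\vartheta(D)=\sum_Bc_B\ind\{B\cap D=\emptyset\}$, and this expansion is unique. Comparing
\eqref{eq:expansion} with \eqref{eq:thetahat} gives $\widehat\theta=\T\theta(S)$, and similarly $\Nhat=\T N(S)$.
Therefore
\[
Z:=\Nhat(\psihat-\Psi_U)=\T\vartheta(S)=\sum_{B\ne\emptyset}c_Bu_B .
\]
In \eqref{eq:expansion}, write $\ind\{k(i)\in D\}=1-\ind\{k(i)\notin D\}$. The nonempty sets that occur are $\{k(i)\}$,
$B_r$ of size $r$, and $\bar B_r$ of size $r+1$. Condition~\ref{cond:overlap} and $|\Psi_U|\le1$ then give
\begin{equation}\label{eq:coef}
\sum_{B\ni k,\;|B|=j}|c_B|\lesssim K_kj^2 .
\end{equation}
This bound does not use $f>1/2$. In particular $|z_k|\lesssim K_k$ and $|\bar z_h|\lesssim1$.

Since $\sum_{k\in U_h}u_k=0$, we also have $Z=\sum_Bc_B^\circ u_B$, where $c^\circ_{\{k\}}=-(z_k-\bar z_h)$ for
$k\in U_h$ and $c_B^\circ=c_B$ otherwise. These coefficients also satisfy \eqref{eq:coef}. Define
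$w_B=|B|^2\rho^{|B|/8}(|c_B|+|c_B^\circ|)$. Because $\rho<1$,
\begin{equation}\label{eq:w}
\sum_{B\ni k}|B|\,w_B\lesssim K_k .
\end{equation}

\paragraph{Step 2: a coupling.}
We use the coupling of \citet{Hajek1960}. In each stratum take a uniform random ranking $\Pi_h$ and an independent
$m_h'\sim\mathrm{Bin}(M_h,f_h)$. Set $I_k=\ind\{\Pi_h(k)\le m_h\}$ and $I_k'=\ind\{\Pi_h(k)\le m_h'\}$. The $I_k'$ are
independent Bernoulli$(\pi_k)$ variables, and $\Pr(I_k\ne I_k')\lesssim M^{-1/2}$. Primes denote quantities computed
from $I'$.

The $u_B'$ are orthogonal, with $\|u_B'\|_2^2=\rho_B$. Under SRS-WOR, $u_B^2=\prod_h\rho_h^{2X_h}$, where the
$X_h=|B\cap S\cap U_h|$ are independent hypergeometric variables. A convex function has no larger mean under the
hypergeometric law than under the corresponding binomial \citep[Theorem~4]{Hoeffding1963}. Hence
\begin{equation}\label{eq:norm}
\|u_B\|_2\le\|u_B'\|_2\le\rho^{|B|/2}.
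\end{equation}

\begin{lemma}\label{lem:perm}
Let $F=\sum_jG_j$, where $G_j$ is a function of $(I_k,I_k')$ for $k$ in a fixed set $D_j$. Put
$a_k=\sum_{j:\,k\in D_j}\|G_j\|_2$ and $m'=(m_1',\dots,m_H')$. Then $\E\Var(F\mid m')\le4\sum_ka_k^2$. If $F$ depends on
$I$ alone, the left side equals $\Var F$.
\end{lemma}

\begin{proof}
The spectral gap for random transpositions \citep{DiaconisShahshahani1981} states that a function $F$ of a uniform
permutation of $n$ objects satisfies $\Var F\le(2n)^{-1}\sum_{k<l}\E(F-F^{kl})^2$, where $F^{kl}$ is its value after
$k$ and $l$ are exchanged. Apply this in each stratum given $m'$, add over strata by the Efron--Stein inequality, and
average over $m'$. An exchange within a stratum preserves the joint law and alters only the terms that involve $k$ or
$l$. So $\|F-F^{kl}\|_2^2\le4(a_k+a_l)^2\le8(a_k^2+a_l^2)$. Summing over pairs gives the bound. The last claim holds
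because $I$ is independent of $m'$.
\end{proof}

Let $Z'=\sum_Bc_B^\circ u_B'$. It has mean zero and variance $\sigma^2$, and
$\sigma^2\le\sum_k(\sum_{B\ni k}w_B)^2\lesssim M$. We claim that
\begin{equation}\label{eq:couple}
\|Z-Z'\|_2\lesssim M^{3/8}.
\end{equation}
First, $\|u_B-u_B'\|_2$ is $\lesssim|B|^{1/2}M^{-1/4}$ by the coupling and at most $2\rho^{|B|/2}$ by \eqref{eq:norm}.
The geometric mean of these bounds gives $\|c_B^\circ(u_B-u_B')\|_2\lesssim M^{-1/8}w_B$. Lemma~\ref{lem:perm} and
\eqref{eq:w} yield $\E\Var(Z-Z'\mid m')\lesssim M^{3/4}$.

Next consider the conditional mean given $m'$. The singletons contribute zero, because their coefficients sum to zero
within each stratum. Let $|B|\ge2$. Given $m'$, the $I_k'$ for $k\in B$ are draws without replacement. They can be
coupled to draws with replacement except on an event of probability $\lesssim|B|^2/M$. With replacement, the mean of
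$u_B'$ is a product of at least two factors of the form $1-m_h'/m_h$. Each factor lies in $[-1,1]$ and has fourth
moment $\lesssim M^{-2}$. Hence $\|\E(u_B'\mid m')\|_2\lesssim|B|^2/M$. The same argument gives
$|\E u_B|\lesssim|B|^2/M$. Interpolating with \eqref{eq:norm}, with exponents $3/4$ and $1/4$,
\[
\|\E(Z-Z'\mid m')\|_2\lesssim M^{-3/4}\sum_Bw_B\lesssim M^{1/4}.
\]
This proves \eqref{eq:couple}. It follows that $\|Z\|_2\lesssim M^{1/2}$, and $\Nhat\ge M$ gives the risk bound.

\paragraph{Step 3: the normal limit.}
Fix $T$. In $Z'$, keep the sets $B$ with $|B|\le T$, $|c_B^\circ|\ge1/T$ and $\max_{k\in B}K_k\le T$. By orthogonality
and \eqref{eq:coef}, the discarded terms have variance at most a constant times
\[
\sum_kK_k^2\Big(\sum_{j>T}j^2\rho^{j/2}\Big)^2+\frac1T\sum_kK_k+\sum_{k:\,K_k>T}K_k^2 .
\]
By Condition~\ref{cond:overlap} this is at most $M\epsilon_T$, where $\epsilon_T\to0$ as $T\to\infty$.

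By \eqref{eq:coef}, the kept terms are bounded and each PSU belongs to boundedly many of them, with bounds depending
on $T$ but not on $M$. So there are $O(M)$ kept terms, with a dependency graph of bounded degree. For large $T$ their
sum has variance of order $M$. Such a sum is asymptotically normal \citep[Theorem~2]{Janson1988}. Letting $T\to\infty$
gives $Z'/\sigma\xrightarrow{d}\mathcal N(0,1)$. The point CLT follows from \eqref{eq:couple} and
$\Nhat/N\xrightarrow{p}1$.

\paragraph{Step 4: the variance estimator.}
Take $t=\Psi_U$ in \eqref{eq:vhat}. Since $\vartheta(D)^2=\sum_{B,\tilde B}c_Bc_{\tilde B}\ind\{(B\cup\tilde B)\cap
D=\emptyset\}$, the first two terms equal
\[
V=\sum_{B\cap\tilde B\ne\emptyset}c_Bc_{\tilde B}\,(u_Bu_{\tilde B}-u_{B\cup\tilde B}).
\]
The bracket is at most $2|u_{B\cup\tilde B}|$ in absolute value, and $|B\cup\tilde B|\ge(|B|+|\tilde B|)/2$. Each term
therefore has norm at most $2w_Bw_{\tilde B}$. By \eqref{eq:w}, the norms of the terms that involve $k$ sum to
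$O(K_k\max_lK_l)=O(K_kM^{1/3})$. Lemma~\ref{lem:perm} gives $\Var V\lesssim M^{5/3}$.

Replacing $I$ by $I'$ changes the mean of a term by at most a constant times
\[
|c_Bc_{\tilde B}|\min\{|B\cup\tilde B|M^{-1/2},\rho^{|B\cup\tilde B|/2}\}\le M^{-1/4}w_Bw_{\tilde B}.
\]
Also $\sum_{B\cap\tilde B\ne\emptyset}w_Bw_{\tilde B}\lesssim\sum_kK_k^2\lesssim M$, and
$\E V'=\sum_{B\ne\emptyset}c_B^2\rho_B$ by orthogonality. Hence $V=\sum_{B\ne\emptyset}c_B^2\rho_B+o_p(M)$.

The square bracket in \eqref{eq:vhat} equals $V_h=\sum_Bc_B\sum_{k\in B\cap U_h}(u_{B\setminus\{k\}}-u_B)$. The term
indexed by $B$ has norm $O(w_B)$, so $\Var V_h\lesssim M$. Its mean changes by $O(M^{-1/4}w_B)$ when $I$ is replaced by
$I'$, and $\E V_h'=\sum_{k\in U_h}c_{\{k\}}=-M_h\bar z_h$. Thus $V_h=-M_h\bar z_h+o_p(M)$, and
\[
\widehat v(\Psi_U)=\sum_{B\ne\emptyset}c_B^2\rho_B-\sum_h\rho_hM_h\bar z_h^2+o_p(M)=\sigma^2+o_p(M).
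\]
The coefficients of $\vartheta_t$ satisfy \eqref{eq:coef} for any bounded $t$. The same argument therefore gives
$\widehat v(\Psi_U\pm1)=O_p(M)$. As $\widehat v(t)$ is quadratic in $t$ and $\psihat-\Psi_U\xrightarrow{p}0$, we
conclude that $\widehat v=\sigma^2+o_p(M)$. \qed

\subsection{Proof of Theorem~\ref{thm:below}}\label{S:below}

\begin{lemma}\label{lem:laguerre}
Let $b_r=\E\alpha_X$ for $X\sim\mathrm{Bin}(r,f)$. Then $\alpha_0=b_0=1$,
\[
|\alpha_j|\lesssim\ell\,d^{1/2-\gamma}\tau^j\quad(j\ge0),\qquad |b_r|\lesssim d^{-\gamma}\quad(r\ge1).
\]
\end{lemma}

\begin{proof}
We use $\int_0^\infty e^{-x}L_r(x)\,dx=0$ for $r\ge1$, and $|L_r(x)|\le e^{x/2}$ for $x\ge0$
\citep[(5.1.1) and (7.21.3)]{Szego1975}. Put $p=f\tau/\lambda$. Then $p\le f\le1/2$ and $1/p=1/f+O(1/\ell)$. Also
$\beta\le\ell$ and $\beta\to\infty$. So
\[
|\alpha_j|\lesssim\tau^j\beta\,e^{\beta\{1/(2p)-1\}}\lesssim\tau^j\ell\,e^{\beta(1-2f)/(2f)}=\tau^j\ell\,d^{1/2-\gamma}.
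\]
If $X\sim\mathrm{Bin}(r,p)$, then $\E\binom Xs=\binom rsp^s$, and hence $\E L_X(x/p)=L_r(x)$. Since
$\lambda=1-f+f\tau$, we have $(f\tau)^j(1-f)^{r-j}=\lambda^rp^j(1-p)^{r-j}$. For $r\ge1$ it follows that
\[
(1-e^{-\beta})\,b_r=\lambda^r\int_0^\beta e^{-x}L_r(x)\,dx=-\lambda^r\int_\beta^\infty e^{-x}L_r(x)\,dx .
\]
The last integral is at most $2e^{-\beta/2}=2d^{-\gamma}$ in absolute value.
\end{proof}

\paragraph{Step 1: independent selection.}
Let $\E'$ and $\|\cdot\|_q'$ refer to independent Bernoulli$(\pi_k)$ indicators. SRS-WOR is this law conditioned on the
stratum counts being $m_h$. That event has probability at least $(M+1)^{-H}$, because $m_h$ is the mode of
$\mathrm{Bin}(M_h,f_h)$. For any statistic $X$ and $q\ge2$, therefore,
\begin{equation}\label{eq:transfer}
\|X\|_2\le(M+1)^{H/q}\|X\|_q' .
\end{equation}
Under independent selection, the count $X(B\cap S)$ in \eqref{eq:smoothw} is $\mathrm{Bin}(|B|,f)$. By
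Lemma~\ref{lem:laguerre} and Jensen's inequality,
\[
\E'\omega(B\cap S)=b_{|B|},\qquad \E'\omega(B\cap S)^2\lesssim\ell^2d\,\lambda^{|B|}.
\]
Let $F$ be \eqref{eq:thetahat} with the sum restricted to $r\le r_0=\lceil\ell^3\rceil$. By \eqref{eq:transfer} with
$q=2$,
\[
\|\widehat\theta-F\|_2\lesssim M^{H/2}N\ell\,d^{1/2}\sum_{r>r_0}\lambda^{r/2}\lesssim M^{H/2+2}e^{-f\ell^2/2}\to0 .
\]
Let $\partial_kF$ be the value of $F$ at $I_k=1$ minus its value at $I_k=0$, and define $F_2$ by
\[
F=\E'F+\sum_k(I_k-\pi_k)\,\E'\partial_kF+F_2 .
\]

\paragraph{Step 2: the constant and linear terms.}
Put $b_r^\circ=b_r-\ind\{r=0\}$, so that $|b_r^\circ|\lesssim d^{-\gamma}$ for all $r\ge0$. Since $k(i)\notin B_r$,
equations \eqref{eq:expansion} and \eqref{eq:thetahat} give
\begin{align*}
\E'F-\theta(U)&=\sum_{i,a}(2a-1)\sum_{r\le r_0}\Es\big[\Delta_rb^\circ_{|B_r|}\big],\\
\E'(F\mid I_k=0)-\theta(U\setminus\{k\})&=\sum_{i\notin k,\,a}(2a-1)\sum_{r\le r_0}
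\Es\big[\Delta_rb^\circ_{|B_r\setminus\{k\}|}\big].
\end{align*}
In the first line, $\Es[\Delta_rb^\circ_{|B_r|}]=b_r\Es\Delta_r$. Condition~\ref{cond:d} then gives
$|\E'F-\theta(U)|\lesssim d^{1-\gamma}\ell^6$.

The two right sides differ only in terms with $k\in\bar B_r$. Since $\pi_k\E'\partial_kF=\E'F-\E'(F\mid I_k=0)$, we get
\[
\pi_k\E'\partial_kF=\theta(U)-\theta(U\setminus\{k\})+e_k,\qquad
|e_k|\lesssim d^{-\gamma}\sum_{r\le r_0}\Lambda_k(r)\lesssim d^{-\gamma}\ell^9K_k .
\]
By \eqref{eq:ht}, the $e_k$ contribute a term of norm $\lesssim d^{-\gamma}\ell^9M^{1/2}\le d^{1-\gamma}\ell^9$.

\paragraph{Step 3: the nonlinear term.}
Number the PSUs and write $I_{<k}$ for the indicators before $k$. Applying the martingale decomposition twice gives
\[
F_2=\sum_k(I_k-\pi_k)\sum_{l<k}(I_l-\pi_l)\,\E'(\partial_l\partial_kF\mid I_{<l}).
\]
Martingale differences $X_j$ satisfy $\|\sum_jX_j\|_q^2\le(q-1)\sum_j\|X_j\|_q^2$ for $q\ge2$ \citep{Rio2009}. Applied
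to the outer sum and then to the inner sums, this yields
\[
\|F_2\|_q'\le q\Big(\sum_{l<k}\sup|\partial_l\partial_kF|^2\Big)^{1/2}.
\]
A term of \eqref{eq:thetahat} contributes to $\partial_l\partial_kF$ only if $k,l\in\bar B_r$. So
$|\partial_l\partial_kF|\lesssim\ell\,d^{1/2-\gamma}\sum_{r\le r_0}\Lambda_{kl}(r)$. Take $q=\ell$, for which the factor
in \eqref{eq:transfer} is bounded. Minkowski's inequality and Condition~\ref{cond:d} give
\[
\|F_2\|_2\lesssim\ell^2d^{1/2-\gamma}\sum_{r\le r_0}(dr^5)^{1/2}\lesssim d^{1-\gamma}\ell^{13}.
\]
Collect the terms and subtract $\Psi_U\Nhat=\theta(U)+\sum_k(I_k/\pi_k-1)\Psi_Un_k$. This proves the linear expansion.
The risk bound follows from \eqref{eq:ht}, $|z_k|\lesssim K_k$ and $\Nhat\ge M$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{S:lower}

Parts (a) and (b) use one construction, with two choices of the parameters $\xi$ and $s$. For (a), take $\xi=1/\ell$
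and $s=1$. For (b), take $\xi$ to be a small constant and $s=\lceil\xi\ell\rceil$. In both cases put
\[
p=\min_hf_h,\quad q=1-\xi,\quad \chi=\xi+qp,\quad T=\lceil2\ell/\xi\rceil,\quad J=\lfloor d/T^5\rfloor,\quad
\epsilon=\frac1{10\sqrt J}.
\]
Then $s\le T$, and $J\ge M^{1/3}$ for large $M$.

\paragraph{Step 1: a sequence that sampling nearly erases.}
Following \citet{PSW2017} and \citet{PW2021}, consider
\[
G(z)=\exp\Big(-\zeta\,\frac{1+qz}{1-qz}\Big)=\sum_{n\ge0}g_nz^n,\qquad \zeta=\frac{\chi}{1-\chi}\log\frac1\epsilon .
\]
Since $|G|\le1$ on $|z|<1/q$, Cauchy's estimate gives $|g_n|\le q^n$. Put $z=1-p+pw$ and $\tilde q=qp/\chi$, so that
$1-qz=\chi(1-\tilde qw)$. For $|w|<1/\tilde q$, the real part of $(1+qz)/(1-qz)=2/(1-qz)-1$ is at least $1/\chi-1$.
Hence $|G(1-p+pw)|\le\epsilon$ there.

Let $\mathrm{b}(x;n)$ be the $\mathrm{Bin}(n,p)$ probability of $x$. The coefficient of $w^x$ in $G(1-p+pw)$ is
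$\sum_ng_n\mathrm{b}(x;n)$, and Cauchy's estimate bounds it by $\epsilon\tilde q^x$. The coefficient of $w^x$ in
$1/(1-qz)$ is $\sum_nq^n\mathrm{b}(x;n)=\tilde q^x/\chi$. Since $\chi\le1$,
\begin{equation}\label{eq:erase}
\Big|\sum_ng_n\mathrm{b}(x;n)\Big|\le\epsilon\sum_nq^n\mathrm{b}(x;n)\qquad(x\ge0).
\end{equation}

\paragraph{Step 2: two priors.}
Define probability distributions on pairs $(n,y)$, with $n\ge0$ and $y\in\{0,1\}$, by
\[
P_\pm(n,y)=\frac\xi2\Big\{q^n\pm(2y-1)\frac{g_n}{n+s}\Big\}.
\]
Draw $J$ independent pairs from $P_+$ or from $P_-$. The pair $(n,y)$ defines a cell with $n+s$ treated units, all of
outcome $y$, and $T$ controls of outcome $0$. Condition on $n\le T$ in every cell. This changes either prior by at most
$Jq^T\le1/M$ in total variation.

The $J$ cells then hold at most $3TJ=o(M)$ units. Give every PSU one unit, and place these units at uniformly random
distinct positions in a stratum with fraction $p$. All remaining units of the frame form one further cell, with
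outcome $0$ and arms assigned by independent fair coins. With probability tending to one, that cell has
$1/3$-positivity. Suppose that it does.

For (a), a PSU in one of the $J$ cells has $\Lambda_k(r)\le6T$. These cells therefore contribute $O(JT^4)=o(d)$ to each
of the three sums in Conditions~\ref{cond:overlap} and~\ref{cond:d}. Lemma~\ref{lem:examples}(b) covers the further
cell, so both conditions hold with an absolute constant $K$. For (b), there are $J+1\le d$ cells, and positivity holds
with $\delta=\xi^2/7\le s/(3T)$.

\paragraph{Step 3: the samples are close in law.}
Given the multiset of sampled records from the $J$ cells, the labels and all other data have the same conditional law
under both priors. It suffices to compare these multisets. The selection indicators of the units in the $J$ cells are
at most $3TJ$ draws without replacement from a two-colour urn of size at least $c_0M$. For $n$ draws from such an urn
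of size $M'$, the total variation distance from draws with replacement is at most $4n/M'$
\citep[Theorem~4]{DiaconisFreedman1980}. At a cost of $o(1)$, we may thus select these units independently with
probability $p$, and also drop the conditioning of Step~2.

The cells are now independent, and the sampled controls carry no information. A cell reveals its number $x$ of sampled
treated units, and reveals $y$ if $x\ge1$. The event $x=0$ has the same probability under $P_+$ and $P_-$. For $x\ge1$,
\[
\Big|\sum_n\frac{g_n}{n+s}\,\mathrm{b}(x;n+s)\Big|
=\frac px\Big|\sum_ng_n\mathrm{b}(x-1;n+s-1)\Big|
\le\epsilon\sum_nq^n\,\mathrm{b}(x;n+s).
\]
Here we convolved \eqref{eq:erase} with $\mathrm{Bin}(s-1,p)$ and used $p\,\mathrm{b}(x-1;n+s-1)\le\mathrm{b}(x;n+s)$.

So the law of one cell's data under either prior has density within $1\pm\epsilon$ relative to the average of the two
laws. For $J$ cells, the $\chi^2$ divergence from the product of the averages is at most
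$(1+\epsilon^2)^J-1\le e^{0.01}-1$. The two laws of the survey data are therefore within $0.11+o(1)$ in total
variation.

\paragraph{Step 4: the targets are far apart.}
A cell contributes $y(n+s+T)$ to $\theta(U)$, and this has second moment $O(T^2)$. The function $G$ is positive and
decreasing on $[0,1]$. The means of the contribution under $P_+$ and $P_-$ thus differ by
\[
\xi\sum_ng_n\Big(1+\frac T{n+s}\Big)=\xi\Big\{G(1)+T\int_0^1z^{s-1}G(z)\,dz\Big\}\ge\xi^{s+1}G(\xi).
\]
We have $\chi=f+O(\xi+1/\ell)$ and $G(\xi)\ge\exp\{-\zeta(1+\xi)/(1-\xi)\}$. It follows that
$G(\xi)\gtrsim J^{-\gamma}M^{-O(\xi)}$. The total separation $\Gamma=J\xi^{s+1}G(\xi)$ satisfies
\[
\text{(a)}\quad\Gamma\gtrsim J^{1-\gamma}\ell^{-2}\gtrsim d^{1-\gamma}\ell^{-12+10\gamma},\qquad
\text{(b)}\quad\Gamma\ge J^{1-\gamma}M^{-O(\xi\log(1/\xi))}.
\]
Since $\gamma<1/2$, we have $\Gamma/(T\sqrt J)\to\infty$, provided in (b) that $\xi$ is small enough. By Chebyshev's
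inequality, under each prior $\theta(U)$ lies within $\Gamma/4$ of its unconditioned mean with probability tending to
one.

Here $N=M$. Suppose that an estimator had $\Pr\{|\widetilde\psi-\Psi_U|\ge\Gamma/(4M)\}<1/4$ throughout the class.
Comparing $M\widetilde\psi$ with the midpoint of the two means would test one prior against the other with error
probabilities summing to at most $1/2+o(1)$. Step~3 shows that this sum is at least $0.89-o(1)$. The contradiction
proves (a), and proves (b) once $\xi$ is small enough in terms of $\varepsilon$ and $f$.

\paragraph{Step 5: part (c).}
Use one cell and PSUs of one unit. Treat half of each stratum, rounded down, and give the treated units independent
fair binary outcomes. Give the controls outcome $0$. With probability tending to one, the number $n'$ of unsampled
treated units is of order $M$. Given the sample, $\Psi_U$ is a known constant plus a $\mathrm{Bin}(n',1/2)$ variable
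divided by the number of treated units. That binomial has point probabilities $O(M^{-1/2})$. For small $c$, no interval
of length $2cM^{-1/2}$ contains $\Psi_U$ with conditional probability above $1/2$. \qed

\subsection{Proofs of the corollaries and of Proposition~\ref{prop:small}}\label{S:cors}

\begin{proof}[Proof of Corollary~\ref{cor:quarter}]
Note that $\kappa(f)(1-\gamma)=1/2$ and $\kappa(f)\le1$. If $\kappa<\kappa(f)$, the remainder in
Theorem~\ref{thm:below} is $o_p(M^{1/2})$, and the number of cells is $J=o(M)$. By Lemma~\ref{lem:examples}(b) and
\eqref{eq:ht}, replacing $z_k$ by $t_k$ costs $O_p(J^{1/2})$. Since $\sum_kt_k=0$, the expansion follows. The $t_k$ are
bounded, so the linear term is asymptotically normal and the stratum sample variances of the $t_k$ are consistent
\citep{Hajek1960,BickelFreedman1984}.

It remains to replace $t_k$ by its estimate $\widehat t_k$. Let $Y_{ac}=N_{ac}\bar Y_{ac}$, and let $\widehat Y_{ac}$
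and $\Nhat_{ac}$ be survey-weighted totals. Let $\widehat Q_{ac}\in[0,1]$ be their ratio, defined arbitrarily when
$\Nhat_{ac}=0$. In every case
\[
N_{ac}(\widehat Q_{ac}-\bar Y_{ac})=(\widehat Y_{ac}-Y_{ac})-\widehat Q_{ac}(\Nhat_{ac}-N_{ac}).
\]
By \eqref{eq:ht}, $\E(\widehat Q_{ac}-\bar Y_{ac})^2\lesssim1/N_c$. The same bound holds for the cell propensity, and
truncation does not increase its error. The score is Lipschitz in the nuisance values on the truncated range, so
$\sum_k(\widehat t_k-t_k)^2=O_p(J)=o_p(M)$. The sample variances therefore change by $o_p(1)$.

If $\kappa>\kappa(f)$, then $f<1/2$. Apply Theorem~\ref{thm:lower}(b) with $d=M^\kappa$ and
$\varepsilon<\kappa(1-\gamma)-1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:causal}]
Over the assignment, $\Psi_U$ is the stratified difference in means. It is unbiased for the average effect, with
variance $\lesssim\sum_c(N_c/N)^2(N_{1c}^{-1}+N_{0c}^{-1})\lesssim1/N$. By Lemma~\ref{lem:examples}, the risk bounds
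for $\Psi_U$ hold uniformly over assignments. The upper bounds follow by the triangle inequality.

For the lower bound, set $Y_i(1)=y$ and $Y_i(0)=0$ in each of the $J$ cells of Section~\ref{S:lower}, and set both to
zero in the further cell. Given the cell memberships and arm counts, the assignment is uniform within cells and
independent across them. The average effect equals $\Psi_U$ exactly, so the same proof applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For (a), make each stratum a cell. Each PSU contains a treated unit of outcome $1$, a control of outcome $0$, and a
unit of outcome $0$ whose arm is a free bit. If the $M_0$ bits sum to $x$, the cell contrast is $M_0/(M_0+x)$. For (b),
make each PSU a cell, with the same two fixed units and $n_0+1$ units of outcome $0$ whose arms are free bits. The cell
contrast is $1/(1+x)$.

In both cases a cell has $n$ bits and contrast $\nu/(\nu+x)$, for fixed positive integers $n$ and $\nu$, and the sample
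shows at most $n-1$ of the bits. Draw the bits independently across cells, uniformly subject to even parity under one
prior and odd parity under the other. Any $n-1$ bits are independent and fair under both, so the data have the same
law. The mean cell contrasts differ by
\[
2^{1-n}\sum_{x=0}^n(-1)^x\binom nx\frac{\nu}{\nu+x}=2^{1-n}\nu\int_0^1z^{\nu-1}(1-z)^n\,dz>0 .
\]
The cells have equal sizes, so $\Psi_U$ converges in probability to different constants under the two priors.
\end{proof}

\end{document}
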